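\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Sst}{S^\star}
\newcommand{\Match}{\mathscr{S}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{Subspace Identifiability from Incomplete Sampling by Counting Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a generic $r$-dimensional subspace of $\R^d$ and project it onto $d-r$ sets of $r+1$ coordinates. Pimentel-Alarc\'on, Boston and Nowak showed that these projections determine the subspace exactly when any $n\geq1$ of the sets cover at least $n+r$ coordinates. This paper gives a short, self-contained proof. The hard direction is one count of parameters, and needs no matching theorem.
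\end{abstract}

\section{Introduction}

When data have missing entries, the subspace that contains them is seen only a few coordinates at a time. Pimentel-Alarc\'on, Boston and Nowak \cite{pbn} determined which collections of such views identify it. Their theorem has since been used in linear and nonlinear matrix completion \cite{pbn2,ongie} and in estimation from noisy projections \cite{srivastava}.

The core of the theorem is a criterion for the linear independence of certain sparse vectors. Forms of this criterion arose earlier in matroid theory \cite{crapo}, scene analysis \cite{whiteley}, the study of maximal minors \cite{sz} and sparse linear algebra \cite{bfp}. The simplest earlier argument that we know builds an auxiliary subspace using Hall's marriage theorem (see \cite{sz,tsakiris,dau}). The recent proof in \cite[Thm.~6.4]{dewar} also relies on Hall's theorem.

The contribution of this paper is a direct proof. A basis of a generic subspace cannot be described with fewer than $dr$ numbers. We show that a linear dependence not forced by the sampling pattern would provide such a description.

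\subsection*{Organization of the paper}
Section~\ref{modelSec} gives the setting and the theorem, and Section~\ref{proofSec} proves it. Section~\ref{graphSec} compares the proof with the one based on matchings. The appendix covers general sampling patterns and two auxiliary proofs.

\section{Model and main result}
\label{modelSec}

We keep the notation of \cite{pbn}. Fix $1\leq r<d$ and an $r$-dimensional subspace $\Sst\subset\R^d$. The sampling pattern is a $d\times N$ binary matrix $\Om$ with columns $\om_1,\dots,\om_N$. A subscript $\om_i$ on a vector or subspace means restriction to the coordinates where $\om_i$ equals $1$. There are two assumptions, both relaxed in the appendix:
\begin{itemize}
\item[\textbf{A1}] Each $\om_i$ contains exactly $r+1$ ones.
\item[\textbf{A2}] $N=d-r$.
\end{itemize}
Write $\Match(\Sst,\Om)$ for the set of $r$-dimensional subspaces $S\subset\R^d$ with $S_{\om_i}=\Sst_{\om_i}$ for all $i$.

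\begin{example}
\label{quadEg}
Take $d=6$, $r=2$ and Crapo's quadrilateral pattern \cite{crapo,settepanella}:
\[
\Om=\begin{bmatrix}
1&1&0&0\\ 1&0&1&0\\ 1&0&0&1\\ 0&1&1&0\\ 0&1&0&1\\ 0&0&1&1
\end{bmatrix}.
\]
Any two columns share just one coordinate, so $\Sst$ cannot be assembled by gluing projections along $r$ common coordinates. Even so, the theorem below shows that the four projections determine almost every $\Sst$.
\end{example}

For a submatrix $\Om'$ made of columns of $\Om$, let $n(\Om')$ count its columns and $m(\Om')$ its nonzero rows. ``Almost every'' refers to the uniform measure on the Grassmannian.

\begin{framed}
\begin{theorem}[{\cite[Thm.~1]{pbn}}]
\label{mainThm}
Assume \textbf{A1} and \textbf{A2}. For almost every $\Sst$, the equality $\Match(\Sst,\Om)=\{\Sst\}$ holds if and only if
\begin{equation}
\label{countEq}
m(\Om')\ \geq\ n(\Om')+r
\end{equation}
for every nonempty set $\Om'$ of columns of $\Om$.
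\end{theorem}
\end{framed}

In words, identification fails only when some $n$ of the projections are crowded into fewer than $n+r$ coordinates.

\section{Proof of Theorem~\ref{mainThm}}
\label{proofSec}

The span of a $d\times r$ standard Gaussian matrix is uniformly distributed, and each of the countably many nonzero polynomials over $\Q$ vanishes on a null set. Hence almost every $\Sst$ has a basis $\Um\in\R^{d\times r}$ whose entries are algebraically independent over $\Q$. Fix such a basis. We use two standard properties of it:
\begin{itemize}
\item[\textbf{G1}] Any $r$ rows of $\Um$ are linearly independent.
\item[\textbf{G2}] If the entries of $\Um$ lie in a field generated over $\Q$ by $p$ real numbers, then $p\geq dr$.
\end{itemize}
\textbf{G1} holds because a determinant is a nonzero polynomial. \textbf{G2} is the basic property of transcendence degree \cite[Ch.~VIII, \S1]{lang}; its short proof is recalled in the appendix.

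By \textbf{A1} and \textbf{G1}, $\Sst_{\om_i}$ is a hyperplane in $\R^{r+1}$. Following \cite{pbn}, take a nonzero normal vector to it, and pad it with zeros outside $\om_i$ to obtain $\av_i\in\R^d$. Then for all $\x\in\R^d$,
\begin{equation}
\label{normalEq}
\av_i^\T\x=0\quad\Longleftrightarrow\quad \x_{\om_i}\in\Sst_{\om_i}.
\end{equation}
In particular, $\A=[\av_1\ \cdots\ \av_N]$ satisfies $\Sst\subset\ker\A^\T$.

\begin{lemma}
\label{independenceLem}
Under \textbf{A1}, $\A$ has linearly independent columns if and only if \eqref{countEq} holds for every nonempty $\Om'$.
\end{lemma}

\begin{proof}
Below, $\A'$ and $\Om'$ are corresponding sets of columns of $\A$ and $\Om$, and $n=n(\Om')$, $m=m(\Om')$.

($\Rightarrow$) By \textbf{G1}, the vectors orthogonal to $\Sst$ and supported on the $m\geq r+1$ nonzero rows of $\Om'$ form a space of dimension $m-r$. This space contains the $n$ independent columns of $\A'$, so $n\leq m-r$.

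($\Leftarrow$) Suppose the columns of $\A$ are dependent, and let $\A'$ be a minimal dependent set of them. Then $\A'$ has rank $n-1$, and its dependence has no zero coefficient. Rescale the columns so that \emph{every row of $\A'$ sums to zero}.

The matrix $\A'$ vanishes outside the $n(r+1)$ positions where $\Om'$ has a one. Discard one such position in each of the $m$ nonzero rows of $\Om'$; the entry of $\A'$ there is minus the sum of the rest of its row. The remaining $n(r+1)-m$ entries are not all zero, since $\A'\neq\mathbf{0}$. Scale the whole matrix so that one of them equals $1$. All entries of $\A'$ now lie in a field $F$ generated over $\Q$ by $n(r+1)-m-1$ numbers.

The space $\ker\A'^{\T}$ has dimension $d-n+1$, and Gaussian elimination gives it a basis $\B$ with entries in $F$. Since this space contains $\Sst$, we have $\Um=\B\Cm$ for some real $(d-n+1)\times r$ matrix $\Cm$. So the entries of $\Um$ lie in the field generated by $F$ and the entries of $\Cm$, and \textbf{G2} gives
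\begin{equation}
\label{keyEq}
dr\ \leq\ \underbrace{n(r+1)-m-1}_{\text{for }\A'}\ +\ \underbrace{(d-n+1)\,r}_{\text{for }\Cm}.
\end{equation}
This simplifies to $m\leq n+r-1$, so $\Om'$ violates \eqref{countEq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainThm}]
By \textbf{A2}, $\ker\A^\T=\Sst$ exactly when the columns of $\A$ are independent. In view of Lemma~\ref{independenceLem}, it remains to show that $\Match(\Sst,\Om)=\{\Sst\}$ if and only if $\ker\A^\T=\Sst$.

($\Rightarrow$) Suppose there is an $\x\in\ker\A^\T\setminus\Sst$. Add $t\x$ to the first column of $\Um$, with $t\neq0$ small enough that all $r\times r$ minors stay nonzero. The new matrix spans an $r$-dimensional subspace $S\neq\Sst$ of $\ker\A^\T$. By \eqref{normalEq}, $S_{\om_i}\subset\Sst_{\om_i}$ for each $i$. Both sides have dimension $r$, so $S\in\Match(\Sst,\Om)$.

($\Leftarrow$) By \eqref{normalEq}, any $S\in\Match(\Sst,\Om)$ lies in $\ker\A^\T=\Sst$. Having dimension $r$, it equals $\Sst$.
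\end{proof}

\section{Graphical interpretation and earlier proofs}
\label{graphSec}

Regard $\Om$ as a bipartite graph that joins column $i$ to the rows sampled by $\om_i$. Then \eqref{countEq} is Hall's condition with a surplus of $r$. This suggests the following known route to the hard direction of Lemma~\ref{independenceLem}.
\begin{enumerate}
\item By Hall's theorem, deleting any $r$ row vertices leaves a graph with a perfect matching.
\item A matrix of indeterminates supported on $\Om$ therefore has no vanishing maximal minor, and the same holds for a suitable real specialization $\A_0$.
\item By duality, $S_0=\ker\A_0^\T$ projects isomorphically onto any $r$ coordinates. Its restrictions to the $\om_i$ are thus hyperplanes, whose normals are given by the independent columns of $\A_0$.
\item By Cramer's rule the normals are polynomials in a basis, so their independence passes from $S_0$ to almost every subspace.
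\end{enumerate}
For the first two steps see Dau, Song, Dong and Yuen \cite[Lemmas~1--5]{dau}. The statement on the Grassmannian is due to Sturmfels and Zelevinsky \cite{sz}, and was brought to matrix completion by Tsakiris \cite[Prop.~4]{tsakiris}.

The count \eqref{keyEq} replaces all four steps, and Hall's theorem with them. It concerns $\Sst$ itself, so no auxiliary subspace has to be built. The matchings now come out as a consequence.

\begin{corollary}
\label{matchingCor}
If $\Om$ satisfies the conditions of Theorem~\ref{mainThm}, then its graph has a perfect matching after the deletion of any $r$ row vertices.
\end{corollary}

The deduction is in the appendix. The next example runs the count on a small pattern, and shows that \textbf{G1} alone would not be enough.

\begin{example}
In Example~\ref{quadEg}, suppose the four columns of $\A$ were minimally dependent. After rescaling, each of the six rows would consist of a number, its negative and two zeros. One such number can be made $1$, so five numbers describe $\A$. Six more describe the $3\times2$ matrix $\Cm$. That makes $11$, whereas \textbf{G2} requires $12$.

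In contrast, let $\Sst$ be spanned by $(1,1,1,1,1,1)$ and $(1,2,3,-3,-2,-1)$. This basis satisfies \textbf{G1}. Yet $\x=(0,0,0,20,15,12)$ lies outside $\Sst$ and has $\x_{\om_i}\in\Sst_{\om_i}$ for all four $i$, so this $\Sst$ is not identifiable.
\end{example}

\subsection*{Remarks}
The matrix $\A$, the statement of Lemma~\ref{independenceLem}, its easy direction and the passage to a minimal dependent set all come from \cite{pbn}. There, the minimal set is analyzed through a block decomposition and a polynomial equation obtained by inverting one block \cite[Lemma~4]{pbn}. That is the step which \eqref{keyEq} replaces.

Treating genericity as algebraic independence and comparing transcendence degrees is a familiar technique, notably in rigidity theory. What we add is the particular count obtained by making the rows of $\A'$ sum to zero. We know of no earlier use of it for this theorem, although our knowledge of \cite{crapo,whiteley,sz} rests on the accounts in \cite{settepanella,dewar,tsakiris}, and of \cite{bfp} on its abstract.

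\section{Conclusions}

We proved both directions of the identifiability theorem of \cite{pbn} from linear algebra and the fact that $dr$ algebraically independent numbers cannot be generated by fewer. The proof also explains the threshold in \eqref{countEq}. A minimal dependence among $n$ projections covering $m$ coordinates saves $m-n-r+1$ parameters, and a generic subspace has none to spare.

\section*{Appendix}

\subsection*{Generalization to arbitrary patterns}

A projection onto at most $r$ coordinates is the whole coordinate space for almost every $\Sst$. As in \cite{pbn}, we therefore suppose that each $\om_i$ has $\ell_i\geq r+1$ ones, and we allow any $N\geq1$. Replace $\om_i$ by $\ell_i-r$ columns, each keeping its first $r$ ones and a different one of the others. Call the resulting matrix $\breve{\Om}$. It satisfies \textbf{A1}.

\begin{framed}
\begin{theorem}[{\cite[Thm.~3]{pbn}}]
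For almost every $\Sst$, the equality $\Match(\Sst,\Om)=\{\Sst\}$ holds if and only if $\breve{\Om}$ has $d-r$ columns all of whose nonempty subsets satisfy \eqref{countEq}.
\end{theorem}
\end{framed}

\begin{proof}
Clearly $\Match(\Sst,\Om)\subset\Match(\Sst,\breve{\Om})$. For the reverse inclusion, take $S\in\Match(\Sst,\breve{\Om})$, a vector $\x\in S$ and an index $i$. By \textbf{G1}, exactly one $\y\in\Sst$ agrees with $\x$ on the first $r$ coordinates sampled by $\om_i$. On each column derived from $\om_i$, the vector $\x$ agrees with some element of $\Sst$, which must be $\y$. Thus $S_{\om_i}\subset\Sst_{\om_i}$. Equality follows because $S$ already has an $r$-dimensional restriction to any one derived column.

Now build $\A$ from $\breve{\Om}$. The two implications in the proof of Theorem~\ref{mainThm} do not use \textbf{A2}. Hence $\Sst$ is identifiable exactly when $\ker\A^\T=\Sst$, that is, when $\A$ has $d-r$ independent columns. Apply Lemma~\ref{independenceLem} to each choice of $d-r$ columns.
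\end{proof}

\subsection*{Proof of G2}
Let $t\in\R^p$ list the generators. Write the entries of $\Um$ as $f_k(t)/g(t)$, where $f_k$ and $g$ are polynomials over $\Q$ of degree at most $D$, and $g(t)\neq0$. The monomials of degree at most $L$ in the entries of $\Um$ are linearly independent over $\Q$. After multiplication by $g(t)^L$, they lie in the $\Q$-span of the monomials of degree at most $DL$ in $t$. Therefore
\[
\binom{L+dr}{dr}\ \leq\ \binom{DL+p}{p}
\]
for all $L$, and letting $L\to\infty$ gives $dr\leq p$. \hfill$\square$

\subsection*{Proof of Corollary~\ref{matchingCor}}
Choose $\Sst$ as in Section~\ref{proofSec}, so that $\ker\A^\T=\Sst$. By \textbf{G1}, no nonzero vector of this kernel vanishes on the $r$ deleted rows. The other $d-r$ rows of $\A$ thus form an invertible matrix. Any nonzero term of its determinant gives the matching. \hfill$\square$

\end{document}
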